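\documentclass[oneside,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Multiple testing with discrete data: an asymptotically optimal uniform improvement of the adaptive BH procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study false discovery rate (FDR) control for independent p-values with known, discrete and heterogeneous null distributions. We construct a non-randomized procedure that controls the FDR for every number of hypotheses and always retains the rejections of the (untruncated) adaptive Benjamini-Hochberg (BH) procedure of Chen, Doerge and Heyse. In a mixture model with countably many null distributions, and at all but countably many nominal levels, this improvement is the best possible: no conservative procedure that retains the same baseline rejections, or that uses a common p-value threshold, secures a larger proportion of rejections with probability tending to one. The gain is a positive fraction of all hypotheses whenever the limiting rejection proportion of the baseline lies strictly between $0$ and $1$. A variant without a baseline is optimal in the same sense among all conservative procedures. We also show that the adaptive Benjamini-Hochberg-Heyse procedure can have FDR above $0.39$ at an arbitrarily small nominal level.
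\end{abstract}

\section{Introduction}\label{secIntro}

When many binomial tests or Fisher's exact tests are run together, each p-value lives on its own finite set and has a known null distribution. \cite{CDH} call this the ``discrete paradigm''. The Benjamini-Hochberg (BH) procedure \citep{BH} and the procedure of \cite{STS} control the false discovery rate (FDR) there, but power is lost in two places. The proportion $\pi_0$ of true null hypotheses is overestimated, and a threshold $t$ is charged a null probability $t$ although the actual probability may be far smaller.

Three lines of work address these losses. (i) \emph{Better estimators of $\pi_0$.} The main theorem of \cite{CDH} asserts that their estimator induces a conservative adaptive BH procedure. \cite{Biswas} found an error in the proof, and \cite{CD20} added a condition. \cite{MD} proved conservativeness for a class of additive estimators, which covers this estimator when it is not truncated at $1$, and \cite{IWR} gave a small uniform improvement for the whole class. For uniform or super-uniform nulls, \cite{GR} obtained nearly optimal plug-in estimators. All of these keep the rejection step of the BH procedure. (ii) \emph{Better rejection steps.} The Benjamini-Hochberg-Heyse (BHH) procedure \citep{Heyse} uses the average null distribution. It is not conservative \citep{HG}, although its FDR is at most $1.93$ times the nominal level by Theorem 1 of \cite{BS}. \cite{DDR} gave conservative modifications, which adapt to $\pi_0$ through the number of rejections and need not retain the rejections of a plug-in procedure. (iii) \emph{Local FDRs.} Ranking by estimated local FDRs is asymptotically efficient under suitable models, but the accompanying FDR guarantees are asymptotic \citep{SunCai,CaiSun,HWA}. \cite{CDH} combined (i) and (ii) into an adaptive BHH procedure and left its conservativeness open; see also \cite{BC}.

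We obtain the gains of all three approaches without giving up a single rejection of the adaptive BH procedure. For any additive estimator, we construct a procedure that is conservative in finite samples and whose rejection set contains those of the adaptive BH procedure and of its improvement MD+ in \cite{IWR} (Theorem~\ref{thmFDR}). We then prove that its limiting proportion of rejections cannot be increased (Theorem~\ref{thmOpt}). The comparison includes every conservative procedure with a common threshold, and hence the plug-in procedures of \cite{MD} and the procedures of \cite{DDR}. We also answer the question on the adaptive BHH procedure in the negative (Proposition~\ref{propFail}).

Several ingredients are borrowed. Bounding the conditional contribution of each hypothesis to the FDR follows \cite{FL}, and inserting a factor of null mean one into that contribution is a device found in \cite{DDR} and \cite{IWR}. Spending the unused error budget of a baseline appears in \cite{LFL}; \cite{Goeman} and \cite{Ramdas} enlarge baselines by e-closure. Our stopping rule is modelled on smooth sensitivity and distance to instability in differential privacy \citep{NRS,DL}. The power benchmark is the Neyman-Pearson solution used by \cite{CaiSun}, evaluated at the identifiable null proportions of \cite{GW}. What is new is the passage from the adaptive BH procedure to this benchmark in steps so small that exact FDR control is never lost.

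Section~\ref{secEst} sets up the problem and introduces an estimator. Section~\ref{secProc} gives the procedure and its conservativeness, Section~\ref{secPower} its optimality, and Section~\ref{secEx} an example. Section~\ref{secDisc} is a discussion. All proofs are in the appendices.

\section{A stable estimator of the null proportions}\label{secEst}

There are $m$ hypotheses with p-values $\mathbf P=(P_1,\ldots,P_m)$. The true nulls are indexed by $I_0$ and the false ones by $I_1$. We assume:
\begin{itemize}
\item[A0)] $P_i$ takes values in a known countable set $S_i\subset(0,1]$. If $i\in I_0$, it has a known probability mass function $f_i$, whose distribution function satisfies $F_i(t)\le t$ for $t\ge0$.
\item[A1)] For each $i\in I_0$, $P_i$ is independent of the vector of the other p-values.
\end{itemize}
Fix a nominal level $\alpha\in(0,1)$. A procedure is identified with its rejection set $\cD$. Its false discovery proportion (FDP) is $|\cD\cap I_0|/\max\{|\cD|,1\}$, and it is \emph{conservative} if the expected FDP is at most $\alpha$ whenever A0) and A1) hold. Two vectors $p,p'\in\prod_iS_i$ are \emph{neighbors}, written $p\sim p'$, if they differ in at most one coordinate. We put $f_i(\Gamma)=\sum_{s\in\Gamma}f_i(s)$.

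\subsection{Limitations of plug-in procedures in the discrete paradigm}

Let $y_i:S_i\to[0,c]$ be nondecreasing with $\sum_sf_i(s)y_i(s)\ge1$. The associated \emph{additive estimator} is $\hat\pi_0=m^{-1}\{c+\sum_iy_i(P_i)\}$, and the adaptive BH procedure is the BH procedure at level $\alpha/\hat\pi_0$. Before truncation, the estimator of \cite{CDH} with guiding values $\tau_1,\ldots,\tau_n$ is the case
\begin{equation}\label{eqCDH}
y_i(s)=\frac1n\sum_{j=1}^n\frac{\ind_{\{s>\tau_j\}}}{1-F_i(\tau_j)},\qquad c=\frac1n\sum_{j=1}^n\frac1{1-\tau_j}.
\end{equation}

Our baseline is the leave-one-out form of this procedure \citep[Proposition 4.12]{IWR}. For a level $\alpha_0\in[0,\alpha]$, set $N_i(p)=\sup_sy_i(s)+\sum_{j\ne i}y_j(p_j)$ and
\[
K(p)=\max\big\{0\le k\le m:\#\{i:p_iN_i\le\alpha_0k\}\ge k\big\},\qquad \cB(p)=\{i:p_iN_i\le\alpha_0K\}.
\]
Then $|\cB|=K$. Since $1\le N_i\le m\hat\pi_0$, the choice $\alpha_0=\alpha$ makes $\cB$ contain every rejection of the adaptive BH procedure. The choice $\alpha_0=0$ gives $\cB=\varnothing$.

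Conservativeness of $\cB$ rests on the bound $F_i(t)\le t$ at the rejection threshold. For finite $S_i$ this bound is strict at every $t>0$ outside $S_i$, and knowing $\pi_0$ exactly would not close the gap. Two simple ways to gain power are to truncate $\hat\pi_0$ and to plug it into the BHH procedure. Neither is valid.

\begin{proposition}\label{propFail}
Let $\alpha<1/2$, and use \eqref{eqCDH} with $n=1$ and $\tau_1=1/2$.
\begin{enumerate}
\item If $\hat\pi_0$ is truncated at $1$, then neither the adaptive BH procedure nor any procedure containing it is conservative.
\item With or without truncation, the supremum under A0) and A1) of the FDR of the BHH procedure at level $\alpha/\hat\pi_0$ is at least $1-e^{-1/2}>0.39$.
\end{enumerate}
\end{proposition}

Accordingly, $\hat\pi_0$ is untruncated from now on, as it is in the proofs of \cite{CDH}.

\subsection{The estimator and its stability}

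Our procedure needs \emph{weights} $z_i(s;p)$, which play the role of $y_i(s)$ but may be learned from the data, and \emph{scores} $L_i(s;p)\in\mathbb R$, small values of which favor rejection. For constants $b\ge c$ and $\delta\ge0$, call them \emph{$(b,\delta)$-stable} if, for all $i$, $s\in S_i$ and $p\sim p'$,
\begin{equation}\label{eqStable}
\begin{gathered}
0\le z_i(s;p)\le b,\qquad \sum\nolimits_{s'}f_i(s')z_i(s';p)\ge1,\\
|z_i(s;p)-z_i(s;p')|\le\delta,\qquad |L_i(s;p)-L_i(s;p')|\le\delta.
\end{gathered}
\end{equation}
The \emph{plain choice} $z_i=y_i$, $L_i(s;p)=s$ is $(c,0)$-stable.

For optimal power we divide the hypotheses into classes, fixed before $\mathbf P$ is seen. The $m_g$ members of class $g$ share a finite support $S_g$ and a null mass function $f_g>0$. For Fisher's exact test, a class can be the set of tables with given margins. Algorithm~\ref{algEst} estimates the null proportion of each class and derives weights and scores from it.

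\begin{algorithm}[ht]
\caption{Estimator of the null proportions, with weights and scores}\label{algEst}
\begin{algorithmic}[1]
\State Pick $\eta\in(0,1]$. Call class $g$ \emph{eligible} if $m_g\ge\eta m$ and $\min_{s\in S_g}f_g(s)\ge\eta$.
\State For an eligible class $g$ and $s\in S_g$, set
\[
\beta_g(s)=\frac{\#\{i\text{ in class }g:p_i=s\}}{m_gf_g(s)},\qquad
z_g(s)=\frac{e^{-\beta_g(s)/\eta}}{\sum_{s'}f_g(s')e^{-\beta_g(s')/\eta}},
\]
\[
\hat\pi_g=\sum_sf_g(s)z_g(s)\beta_g(s),\qquad
\hat q_g(s)=\frac{\hat\pi_g+\eta}{\max\{\beta_g(s),\hat\pi_g+\eta\}}.
\]
For any other class, set $z_g(s)=\hat\pi_g=\hat q_g(s)=1$.
\State For $i$ in class $g$, set $z_i(s;p)=z_g(s)$ and $L_i(s;p)=\hat q_g(s)+\eta i/m$.
\end{algorithmic}
\end{algorithm}

Each support point supplies a trial estimator $\beta_g(s)$, and $\hat\pi_g$ is a smoothed minimum of these. It is also the average of $z_g(p_i)$ over the class. The quantity $\hat q_g(s)$ estimates a local FDR, and the term $\eta i/m$ separates tied hypotheses by their labels.

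\begin{theorem}\label{thmEst}
The weights and scores of Algorithm~\ref{algEst} are $(b,\delta)$-stable with $b=\max\{c,1/\eta\}$ and $\delta=4/(\eta^4m)$. For each eligible class,
\[
\min_s\beta_g(s)\le\hat\pi_g\le\min\Big\{1,\ \min_s\beta_g(s)+\eta\log(1/\eta)\Big\}.
\]
\end{theorem}

\section{An adaptive procedure induced by the estimator}\label{secProc}

The procedure moves through stages $\ell=0,1,2,\ldots$, and stage $0$ is the baseline. Fix positive integers $J$ and $\Delta$, and put
\[
k_\ell=\ell\Delta\,\ind_{\{\ell>J\}},\qquad \omega_\ell=\min\{1,\ell/J\},\qquad
w_{i,\ell}(s;p)=(1-\omega_\ell)y_i(s)+\omega_\ell z_i(s;p),
\]
with $k_{-1}=0$. The first $J$ stages only shift the weights from $y_i$ to $z_i$. A later stage $\ell$ adds the hypotheses with the smallest scores to $\cB$ until there are at least $k_\ell$ rejections. Algorithm~\ref{algProc} chooses the stage. Its quantities depend on $p$, which we suppress when possible.

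\begin{algorithm}[ht]
\caption{The extended adaptive BH procedure $\cR$}\label{algProc}
\begin{algorithmic}[1]
\State For integers $r\ge0$, set $N^+_{i,r}=N_i+rc$, $N^-_{i,r}=\max\{1,N_i-rc\}$ and, with $\max\varnothing=0$,
\begin{align*}
K_r^+&=\max\big\{0\le k\le m:\#\{i:p_iN^-_{i,r}\le\alpha_0k\}\ge k-r\big\},\\
K_r^-&=\max\big\{0\le k\le m:\#\{i:p_iN^+_{i,r}\le\alpha_0k\}\ge k+r\big\},\qquad t_{i,r}=\alpha_0K_r^-/N^+_{i,r}.
\end{align*}
\State Let $M_r(\theta)=\#\{i:p_i\le t_{i,r}\text{ or }L_i(p_i;p)\le\theta\}$. Set $\theta_{\ell,r}=-\infty$ for $\ell\le J$, and $\theta_{\ell,r}=\inf\{\theta\in\mathbb R:M_r(\theta)\ge k_\ell+r\}$ for $\ell>J$, with $\inf\varnothing=\infty$. Put
\[
\Gamma_{i,\ell,r}=\{s\in S_i:s>t_{i,r},\ L_i(s;p)\le\theta_{\ell,r}+2r\delta\}.
\]
\State Let $\bar w_{i,\ell}=\max\{w_{i,j}(p_i;p):j\ge0,\ |j-\ell|\le1\}$ and
\begin{align}
\xi_{i,\ell,r}&=\max_{K_r^-\le k\le K_r^+}\frac{F_i(\alpha_0k/N^-_{i,r})}{\max\{k,k_{\ell-1},1\}}+\frac{f_i(\Gamma_{i,\ell+1,r})}{\max\{k_{\ell-1},k_{J+1}\}},\label{eqXi}\\
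\Phi_{\ell,r}&=\sum_{i=1}^m(\bar w_{i,\ell}+r\delta)\,\xi_{i,\ell,r}+rb\max_i\xi_{i,\ell,r}.\label{eqPhi}
\end{align}
\State Let $\hat\ell$ be the largest integer $1\le\ell\le m/\Delta$ such that
\begin{equation}\label{eqRule}
\Phi_{j,\ell-j+1}\le\alpha\quad\text{for }j=0,\ldots,\ell,
\end{equation}
and $\hat\ell=0$ if there is none. Reject $\cR=\cB\cup\{i:p_i\in\Gamma_{i,\hat\ell,0}\}$.
\end{algorithmic}
\end{algorithm}

The parts of the algorithm have the following roles.
\begin{itemize}
\item The index $r$ allows for a change in any $r$ of the p-values. After such a change, $K$ lies in $[K_r^-,K_r^+]$, and the region added for hypothesis $i$ at stage $\ell$ lies in $\Gamma_{i,\ell,r}$.
\item $\Phi_{\ell,r}$ is an upper estimate of the FDR near stage $\ell$. It charges each hypothesis its actual null probability, and multiplies that charge by the hypothesis's own weight. The adaptive BHH procedure uses the single factor $\hat\pi_0$ instead, which fails when the true nulls are the hypotheses with large $F_i(t)$.
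\item Rule \eqref{eqRule} requires earlier stages to pass with a larger allowance. As a result, changing one p-value moves $\hat\ell$ by at most one.
\end{itemize}
For finite supports and either choice of weights and scores above, the number of operations is polynomial in $m$ and $\sum_i|S_i|$.

\subsection{Conservativeness of the extended procedure}

\begin{theorem}\label{thmFDR}
For every $m$, every additive estimator, every $\alpha_0\in[0,\alpha]$, all $(b,\delta)$-stable weights and scores, and all $J$ and $\Delta$, the following hold:
\begin{enumerate}
\item $\cR(p)\supseteq\cB(p)$ for all $p$. In particular, if $\alpha_0=\alpha$, then $\cR$ retains every rejection of the adaptive BH procedure at level $\alpha$.
\item Under A0) and A1), the FDR of $\cR$ is at most $\alpha$.
\end{enumerate}
\end{theorem}

The alternative p-values may depend on each other arbitrarily. Null p-values that equal $1$ almost surely, which Theorem 2 of \cite{CDH} excludes, are allowed.

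\subsection{Choice of the tuning values}

The tuning values affect only power. One stage should change the weights and the rejection set by a small relative amount, so $J$ should be large and $J\Delta$ small compared with $m$. On the other hand, \eqref{eqRule} uses allowances up to $m/\Delta+1$, so $\Delta$ should be large. In the next section we use Algorithm~\ref{algEst}, with $b$ and $\delta$ from Theorem~\ref{thmEst} and
\begin{equation}\label{eqTune}
\eta=1/\log(m+2),\qquad J=\lceil m^{1/8}\rceil,\qquad \Delta=\lceil m^{3/4}\rceil.
\end{equation}

\section{Power study}\label{secPower}

\subsection{The mixture model}

Let the triples formed by the class $G_i$, the status of hypothesis $i$ and $P_i$ be independent and identically distributed. There are countably many classes, and class $g$ has probability $u_g>0$. Within class $g$ the null hypothesis is true with probability $\pi_g$, in which case $P_i\sim f_g$; otherwise $P_i$ has an arbitrary distribution on $S_g$. Write $h_g$ for the resulting mass function of $P_i$. Binomial tests and Fisher's exact tests with random margins fit this model. We take $y_i=y_{G_i}$ for fixed functions $y_g$ bounded by a fixed $c$, and assume $\mu=\E\{y_{G_1}(P_1)\}>0$. The latter holds as soon as some $\pi_g$ is positive.

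The largest null proportion compatible with $h_g$ is $\bar\pi_g=\min_sh_g(s)/f_g(s)\ge\pi_g$. For a \emph{cell} $x=(g,s)$ put
\[
h(x)=u_gh_g(s),\qquad h_0(x)=u_g\bar\pi_gf_g(s)\le h(x),
\]
and, if $h(x)>0$, $q(x)=h_0(x)/h(x)$. Let $q_*$ be the infimum of $q$, and write $\langle h,\phi\rangle=\sum_xh(x)\phi(x)$. The limit of the baseline is described by $H(t)=\Prb(P_1\le t)$ and
\[
t(a)=\max\{t\ge0:\mu t\le aH(t)\},\quad t_0=t(\alpha_0),\quad \rho_0=H(t_0),\quad A=\{(g,s):s\le t_0\}.
\]
For $\rho\in[\rho_0,1]$ define
\[
v(\rho)=\inf\{\langle h_0,\phi\rangle:\ind_A\le\phi\le1,\ \langle h,\phi\rangle=\rho\},\qquad
\rho^*=\max\{\rho\in[\rho_0,1]:v(\rho)\le\alpha\rho\}.
\]
Thus $\rho^*$ is the rejection proportion of an oracle that knows the law of $(G_1,P_1)$, rejects the cells in $A$, and keeps its FDP at most $\alpha$ under the least favorable null proportions.

Call the levels \emph{regular} if $t(\cdot)$ is continuous at $\alpha_0$, $t_0\notin\bigcup_gS_g$, and $\alpha\ne q_*$. By maximality, $\mu t(a)=aH(t(a))$. So $t(\cdot)$ is nondecreasing, continuous at $0$, and strictly increasing where positive. Hence, for $\alpha_0=\alpha$ and for $\alpha_0=0$, the levels are regular for all but countably many $\alpha$.

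\subsection{Optimality of the extended procedure}

\begin{theorem}\label{thmOpt}
Suppose that the levels are regular and $\cR$ is tuned by \eqref{eqTune}. As $m\to\infty$, the following hold:
\begin{enumerate}
\item Almost surely, $|\cB|/m\to\rho_0$ and $\liminf|\cR|/m\ge\rho^*$. Moreover, $\rho^*>\rho_0$ if $0<\rho_0<1$, and also if $\rho_0=0$ and $q_*<\alpha$.
\item Let $\cD$ be any conservative procedure, which may be randomized and may use the classes. Suppose that $\cD\supseteq\cB$, or that $\cD=\{i:P_i\le T\}$ for a data-dependent $T$. Then, for each $\epsilon>0$,
\[
\limsup\Prb\{|\cD|\ge(\rho^*+\epsilon)m\}<1.
\]
If $\rho^*<1$ and $\pi_g=\bar\pi_g$ for all $g$, then also
\[
\limsup\Prb\{|\cD\cap I_1|\ge((1-\alpha)\rho^*+\epsilon)m\}<1.
\]
\item If $0<\rho^*<1$, then $|\cR|/m\to\rho^*$ in probability and $|\cR\cap I_1|/m\ge(1-\alpha)\rho^*-o_P(1)$. If in addition $\pi_g=\bar\pi_g$ for all $g$, the FDP of $\cR$ tends to $\alpha$ in probability.
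\end{enumerate}
\end{theorem}

With $\alpha_0=\alpha$, therefore, no conservative improvement of the baseline and no conservative threshold procedure has a deterministic limiting rejection proportion above that of $\cR$. With $\alpha_0=0$, the condition $\cD\supseteq\cB$ is void, and the comparison extends to all conservative procedures, including those based on randomized p-values.

\section{An illustration with discrete data}\label{secEx}

Let $m=1000$ and $\alpha_0=\alpha=0.05$, and use \eqref{eqCDH} with $n=1$ and $\tau_1=1/2$. Suppose that $100$ p-values have support $\{0.04,1\}$ and $60$ of them equal $0.04$. The other $900$ have support $\{0.5,1\}$ and $450$ of them equal $0.5$. Take $F_i(s)=s$ on each support. Then $c=2$ and $\sum_iy_i(p_i)=40/0.96+900\approx941.7$. The BH procedure, the adaptive BH procedure and $\cB$ reject nothing. Since $\sum_iF_i(0.04)=4$ exceeds both $60\alpha$ and $60\alpha/\hat\pi_0$, neither do the BHH procedure, the adaptive BHH procedure, or the four main procedures of \cite{DDR}.

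Run Algorithm~\ref{algProc} with the plain choice, $\Delta=1$ and $J=49$, and consider $\ell=50$. For $r\le51$ we have $N^-_{i,r}\ge839$, $K_r^-=0$ and $K_r^+=r$, so the first term of \eqref{eqXi} vanishes. Hence $\Phi_{j,51-j}=0$ for $j\le48$. For $j=49,50$ we have $\theta_{j+1,51-j}=0.04$ and
\[
\Phi_{j,51-j}\le(40/0.96+4)\times0.04/50<0.037.
\]
So $\hat\ell\ge50$, and all $60$ hypotheses with p-value $0.04$ are rejected.

The corresponding mixture model has $(u_1,u_2)=(0.1,0.9)$ and $(\pi_1,\pi_2)=(0.4,1)$, with every alternative p-value equal to $0.04$. There $\rho_0=0$ and $\rho^*=0.06/0.95$. By Theorem~\ref{thmOpt}, the fraction of false nulls detected tends to $0$ for the adaptive BH procedure and to $1$ for its extension.

\section{Discussion}\label{secDisc}

In the discrete paradigm the adaptive BH procedure leaves part of its FDR level unused. We have shown that this part can be spent, in an asymptotically optimal way, while both the rejections and the finite-sample guarantee of the procedure are kept.

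The results have limits. Optimality refers to rejection proportions secured with probability tending to one. Since the FDR is an expectation, a procedure can sometimes raise its expected number of rejections by occasionally accepting a large FDP; see \cite{HR}. Theorem~\ref{thmOpt} says nothing about irregular levels or about rates. The values \eqref{eqTune} and the bound on $\delta$ serve the limit theory and take effect only for very large $m$. For moderate $m$ the plain choice is the natural starting point, and we have not studied its tuning by simulation. Finally, the scores of Algorithm~\ref{algEst} use the labels to separate tied or nearly tied hypotheses. Theorem~\ref{thmFDR} holds for any labelling fixed in advance, and the rejections in $\cB$ do not depend on it.

\appendix
\numberwithin{equation}{section}
\section*{Appendices}

Appendix~\ref{appProofs} proves the three theorems, and Appendix~\ref{appFail} proves Proposition~\ref{propFail}.

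\section{Proofs}\label{appProofs}

\subsection{Proof of Theorem~\ref{thmEst}}

Eligibility does not depend on $p$, so it suffices to treat one eligible class. We drop its index. Clearly $\sum fz=1=\sum f\beta$, whence $z\le1/\eta$ and $\hat\pi\ge\min\beta$. With $Z=\sum fe^{-\beta/\eta}$, Jensen's inequality gives
\[
\hat\pi=-\eta\log Z-\eta\sum fz\log z\le-\eta\log Z.
\]
Further, $Z\ge e^{-1/\eta}$ by Jensen's inequality, and $Z\ge\eta e^{-\min\beta/\eta}$. This proves the bounds on $\hat\pi$. They hold for every nonnegative vector $\beta$ with $\sum f\beta=1$.

Changing one p-value changes each $\beta(s)$ by at most $d=1/(\eta^2m)$. Differentiating along the segment between the two vectors $\beta$, we get
\[
|\dot z(s)|\le2dz(s)/\eta\le2d/\eta^2,\qquad |\dot{\hat\pi}|\le2d\hat\pi/\eta+d\le3d/\eta.
\]
On $\{a\ge\eta,\ \beta\ge0\}$ the function $a/\max\{\beta,a\}$ is $\eta^{-1}$-Lipschitz in each argument. So $\hat q(s)$ changes by at most $(3d/\eta+d)/\eta\le4d/\eta^2=\delta$. \qed

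\subsection{Proof of Theorem~\ref{thmFDR}}

The first claim holds by construction. For the second we need two lemmas.

\begin{lemma}\label{lemNest}
If $p\sim p'$, then for all $i$, $\ell\ge0$ and $r\ge0$,
\[
K^-_{r+1}(p)\le K_r^-(p'),\qquad K_r^+(p')\le K^+_{r+1}(p),\qquad \Gamma_{i,\ell,r}(p')\subseteq\Gamma_{i,\ell,r+1}(p),
\]
and $\Phi_{\ell,r}(p')\le\Phi_{\ell,r+1}(p)$. Further, $|\hat\ell(p)-\hat\ell(p')|\le1$.
\end{lemma}

\begin{proof}
Let $p$ and $p'$ agree outside coordinate $i_0$. Since $|N_i(p)-N_i(p')|\le c$, we have $N^-_{i,r+1}(p)\le N^-_{i,r}(p')$ and $N^+_{i,r}(p')\le N^+_{i,r+1}(p)$. The index $i_0$ contributes at most one to each count in Step 1, which gives the inequalities for $K^\pm$. Hence $t_{i,r+1}(p)\le t_{i,r}(p')$.

By \eqref{eqStable}, an index $i\ne i_0$ counted in $M_{r+1}(\theta)$ at $p$ is counted in $M_r(\theta+\delta)$ at $p'$. So $\theta_{\ell,r}(p')\le\theta_{\ell,r+1}(p)+\delta$. If $s\in\Gamma_{i,\ell,r}(p')$, then $s>t_{i,r+1}(p)$ and
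\[
L_i(s;p)\le\theta_{\ell,r}(p')+(2r+1)\delta\le\theta_{\ell,r+1}(p)+2(r+1)\delta.
\]
This proves the inclusion, and it follows that $\xi_{i,\ell,r}(p')\le\xi_{i,\ell,r+1}(p)$ for every $i$. Also $\bar w_{i,\ell}(p')\le\bar w_{i,\ell}(p)+\delta$ for $i\ne i_0$, and $\bar w_{i_0,\ell}(p')\le b$. Substitution in \eqref{eqPhi} gives the inequality for $\Phi$.

Finally, suppose $\hat\ell(p)=\ell\ge2$. For $j\le\ell-1$ we have $\Phi_{j,\ell-j}(p')\le\Phi_{j,\ell-j+1}(p)\le\alpha$, so $\hat\ell(p')\ge\ell-1$. The same bound is trivial for $\ell\le1$, and symmetry completes the proof.
\end{proof}

Let $p^{i\to s}$ be $p$ with its $i$th coordinate replaced by $s$, and define
\[
e_i(p)=\sum_{s\in S_i}f_i(s)\frac{\ind_{\{i\in\cR(p^{i\to s})\}}}{\max\{|\cR(p^{i\to s})|,1\}}.
\]
This does not depend on $p_i$. By A0) and A1), the FDR of $\cR$ is $\sum_{i\in I_0}\E\{e_i(\mathbf P)\}$.

\begin{lemma}\label{lemCost}
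With $\ell=\hat\ell(p)$, we have $e_i(p)\le\xi_{i,\ell,1}(p)$ for each $i$. If $\hat\ell$ vanishes at all neighbors of $p$, then $e_i(p)\le\alpha_0/N_i(p)$.
\end{lemma}

\begin{proof}
At $r=0$ we have $K_0^\pm=K$ and $\cB=\{i:p_i\le t_{i,0}\}$. As $k_{\hat\ell}\le m$, the definition of $\theta_{\hat\ell,0}$ shows that $|\cR|\ge\max\{K,k_{\hat\ell}\}$ at every point. By Lemma~\ref{lemNest}, the stage chosen at $p^{i\to s}$ is within one of $\ell$.

Let $E=\{s:i\in\cB(p^{i\to s})\}$. If $E\ne\varnothing$, let $\kappa\ge1$ be the minimum of $K(p^{i\to s})$ over $s\in E$, attained at $s'$. Because $y_i$ is nondecreasing, $K(p^{i\to s})$ is nonincreasing in $s$. So each $s\in E$ satisfies $s\le s'$ or $K(p^{i\to s})=\kappa$. In both cases $s\le\alpha_0\kappa/N_i(p)$. The contribution of $E$ to $e_i(p)$ is therefore at most
\begin{equation}\label{eqBase}
\frac{F_i(\alpha_0\kappa/N_i(p))}{\max\{\kappa,k_{\ell-1}\}}.
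\end{equation}
Lemma~\ref{lemNest} gives $K_1^-(p)\le\kappa\le K_1^+(p)$, so \eqref{eqBase} is at most the first term of $\xi_{i,\ell,1}(p)$.

Now let $s\notin E$ and $i\in\cR(p^{i\to s})$, and put $\ell'=\hat\ell(p^{i\to s})$. Then $\ell'>J$, so $|\cR(p^{i\to s})|\ge\max\{k_{\ell-1},k_{J+1}\}$. The sets $\Gamma$ increase with the stage, so $s\in\Gamma_{i,\ell',0}(p^{i\to s})\subseteq\Gamma_{i,\ell+1,1}(p)$. Such $s$ thus contribute at most the second term of $\xi_{i,\ell,1}(p)$. Under the additional hypothesis there are no such $s$, and \eqref{eqBase} is at most $\alpha_0/N_i(p)$ by A0).
\end{proof}

Fix a point $s_i\in S_i$ for each $i$, write $p^{(i)}=p^{i\to s_i}$, and set
\[
W_i(p)=w_{i,\hat\ell(p^{(i)})}(p_i;p^{(i)})\ge0.
\]
Since $p^{(i)}$ does not involve $p_i$, for $i\in I_0$ the conditional mean of $W_i(\mathbf P)$ given the other p-values is at least $1$. So the FDR of $\cR$ is at most $\E\{\sum_{i=1}^mW_i(\mathbf P)e_i(\mathbf P)\}$, and it suffices to show that
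\begin{equation}\label{eqPoint}
\sum_{i=1}^mW_i(p)e_i(p)\le\alpha\quad\text{for every }p.
\end{equation}

\textbf{Case 1}: $\hat\ell$ vanishes at all neighbors of $p$, including $p$. Then $W_i(p)=y_i(p_i)$. As $N_i(p)\ge\max\{1,\sum_jy_j(p_j)\}$, Lemma~\ref{lemCost} bounds the sum by $\alpha_0\le\alpha$.

\textbf{Case 2}: $\hat\ell$ is positive at some neighbor. Let $\ell=\hat\ell(p)$. If $\ell\ge1$, then $\Phi_{\ell,1}(p)\le\alpha$ by \eqref{eqRule}. If $\ell=0$, some neighbor $p'$ has $\hat\ell(p')=1$, and $\Phi_{0,1}(p)\le\Phi_{0,2}(p')\le\alpha$. Moreover, $W_i(p)\le\bar w_{i,\ell}(p)+\delta$ by \eqref{eqStable} and Lemma~\ref{lemNest}. Lemma~\ref{lemCost} now bounds the sum in \eqref{eqPoint} by $\Phi_{\ell,1}(p)\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{thmOpt}}

We write $\tilde O(\cdot)$ for a bound that holds up to a fixed power of $\log m$, and $X_i=(G_i,P_i)$.

\paragraph{Step 1: the benchmark.}
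The function $v$ is convex. Mixing a feasible $\phi$ with $\ind_A$ or with $1$, and using $0\le h_0\le h$, shows that $v(\rho)$ and $\rho-v(\rho)$ are both nondecreasing. In particular $v$ is continuous. Put $\mu_g=\sum_sh_g(s)y_g(s)\ge\bar\pi_g$, so that $\mu=\sum_gu_g\mu_g$.

If $\rho_0>0$, then $t_0>0$, and $F_g(t_0)<t_0$ for every $g$ because $S_g$ is finite and omits $t_0$. Therefore
\begin{equation}\label{eqSlack}
v(\rho_0)\le\sum_gu_g\mu_gF_g(t_0)<\mu t_0=\alpha_0\rho_0\le\alpha\rho_0.
\end{equation}
If $\rho_0=0$, then $A=\varnothing$, $v(0)=0$ and $v(\rho)\ge q_*\rho$, while $v(\rho)\le q(x)\rho$ for $0<\rho\le h(x)$. As $\alpha\ne q_*$, in this case $\rho^*>0$ if and only if $q_*<\alpha$. Thus $\rho^*$ is well defined, and the claims on $\rho^*>\rho_0$ follow. By convexity,
\begin{equation}\label{eqStrict}
v(\rho)<\alpha\rho\quad\text{whenever }\rho_0\le\rho<\rho^*\text{ and }\rho>0.
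\end{equation}
If $\rho^*<1$, then $v(\rho^*)=\alpha\rho^*$ and $v(\rho)>\alpha\rho$ for $\rho>\rho^*$.

\paragraph{Step 2: the baseline.}
The empirical distribution function of $n$ independent copies of a real random variable deviates from the true one by more than $a$ in supremum norm with probability at most $2e^{-2na^2}$ \citep{Massart}. Number the cells, and apply this inequality with a union bound and the Borel-Cantelli lemma. Almost surely, for all large $m$,
\begin{equation}\label{eqDKW}
\sup_x\max_{n\le m}\big|\#\{i\le n:X_i=x\}-nh(x)\big|\le3\sqrt{m\log m}.
\end{equation}
Fix such a sample path until the end of Step 3. By Scheff\'e's lemma the cell frequencies converge to $h$ in $\ell^1$. So the empirical distribution function of the p-values tends to $H$ uniformly, and $m^{-1}\sum_iy_i(P_i)\to\mu$. We claim that, uniformly in $i$ and $0\le r\le m^{1/4}+1$,
\begin{equation}\label{eqEnv}
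N^\pm_{i,r}/m\to\mu,\qquad K_r^\pm/m\to\rho_0,\qquad t_{i,r}\to t_0.
\end{equation}

The first limit is clear. If $K_r^+/m\to\kappa$ along a subsequence, right continuity of $H$ gives $\kappa\le H(\alpha_0\kappa/\mu)$. Hence $\alpha_0\kappa/\mu\le t_0$ and $\kappa\le\rho_0$. For the lower bound we may assume $\rho_0>0$. Take $a<\alpha_0$ with $t(a)>0$, and choose $\kappa$ with $\mu t(a)/\alpha_0<\kappa<H(t(a))$. For large $m$, $k=\lfloor\kappa m\rfloor$ satisfies the condition defining $K_r^-$. So $\liminf K_r^-/m\ge\mu t(a)/\alpha_0$, which tends to $\rho_0$ as $a\uparrow\alpha_0$. Since $K_r^-\le K_r^+$, this proves \eqref{eqEnv}, and in particular $|\cB|/m\to\rho_0$.

\paragraph{Step 3: the benchmark is attained.}
If $\rho^*=\rho_0$, part 1 follows from $\cR\supseteq\cB$. Otherwise fix $\rho\in(\rho_0,\rho^*)$ and put $\ell=\lceil\rho m/\Delta\rceil$. For large $m$ we have $J<\ell\le m/\Delta\le m^{1/4}$. We show that $\ell$ eventually satisfies \eqref{eqRule}, which gives $|\cR|\ge\rho m$ and proves part 1.

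Take any subsequence of $m$, with integers $0\le j\le\ell$ and $1\le r\le m^{1/4}+1$ depending on $m$. It suffices to find a further subsequence on which $\limsup\Phi_{j,r}<\alpha$. We may assume that
\[
\omega_j\to\omega,\qquad \max\{\rho_0,j\Delta/m\}\to\rho'\in[\rho_0,\rho].
\]

Let $\xi_i'$ and $\xi_i''$ be the two terms of $\xi_{i,j,r}$ in \eqref{eqXi}, and let $k=\max\{k_{j-1},k_{J+1}\}\ge m^{7/8}$. Then $\xi_i'\le\alpha_0/N^-_{i,r}=O(1/m)$ and $\xi_i''\le1/k$. Since $rb=\tilde O(m^{1/4})$, the last term of \eqref{eqPhi} tends to $0$. For large $m$ we have $b/J+r\delta\le\eta$, so $\bar w_{i,j}+r\delta\le U_i:=w_{i,j}(P_i;\mathbf P)+\eta$. Hence
\[
\Phi_{j,r}\le\Phi'+\Phi''+o(1),\qquad \Phi'=\sum_iU_i\xi_i',\qquad\Phi''=\sum_iU_i\xi_i''.
\]

Each fixed class is eventually eligible. By Theorem~\ref{thmEst}, $\hat\pi_g\to\bar\pi_g$, and $\hat q_g(s)\to q(x)$ for each cell $x=(g,s)$ with $h(x)>0$. The sum of $U_i/m$ over class $g$ tends to $u_g\{(1-\omega)\mu_g+\omega\bar\pi_g\}$ and is at most $(c+1)m_g/m$. Since $\sum_g|m_g/m-u_g|\to0$, limits may be taken class by class in $\Phi'$, and also in $\Phi''$ when $m/k$ is bounded. Each $F_g$ is constant near $t_0$, and $J\Delta=o(m)$. So \eqref{eqEnv} gives $\Phi'\to0$ if $\rho_0=0$, and otherwise
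\begin{equation}\label{eqPhi1}
\Phi'\to\frac1{\rho'}\sum_gu_g\{(1-\omega)\mu_g+\omega\bar\pi_g\}F_g(t_0).
\end{equation}

If $\theta:=\theta_{j+1,r}$ equals $-\infty$ infinitely often, then $\Phi''=0$ along that subsequence, and \eqref{eqSlack} and \eqref{eqPhi1} finish the argument. Also $\theta<\infty$ eventually, since $k_{j+1}+r\le m$. So assume that $\theta$ is finite. Then $j\ge J$, $\omega_j=1$ and $k_{j+1}/k\to1$. Put $\theta'=\theta+2r\delta$.

There are at most $1/\eta$ eligible classes, each with at most $1/\eta$ cells. Thus $\hat q$ takes at most $\eta^{-2}+1$ values, and the number of $i$ with $L_i(P_i;\mathbf P)\in[\theta,\theta']$ is at most
\[
(\eta^{-2}+1)(2r\delta m/\eta+1)=\tilde O(m^{1/4}).
\]
Since $M_r(\theta-)<k_{j+1}+r\le M_r(\theta)$, we conclude that
\begin{equation}\label{eqCount}
M_r(\theta')/k\to1.
\end{equation}
By \eqref{eqEnv}, $M_r(\theta')\ge\rho_0m-o(m)$, and therefore $k/m\to\rho'$.

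For a cell $x=(g,s)$, let $n_x$ be the number of $n\in\{1,\ldots,m\}$ with $\hat q_g(s)+\eta n/m\le\theta'$. For $i$ in class $g$, we have $L_i(s;\mathbf P)\le\theta'$ if and only if $i\le n_x$. Applying \eqref{eqDKW} at $n_x$ and at $m$ gives, uniformly over the cells of eligible classes,
\begin{equation}\label{eqPrefix}
\begin{aligned}
\#\{i\le n_x:X_i=x\}&=(n_x/m)\,m_gf_g(s)\beta_g(s)+\tilde O(m^{1/2}),\\
\sum\nolimits_{i\le n_x,\,G_i=g}U_i&=(n_x/m)\,m_g(\hat\pi_g+\eta)+\tilde O(m^{1/2}).
\end{aligned}
\end{equation}

\textbf{Case 1}: $\rho'>0$. The scores are bounded, so by a diagonal argument we may assume that $\theta'\to\theta_\infty\in\mathbb R$ and $n_x/m\to\psi(x)$ for every cell. If $h(x)>0$, then $\psi(x)=1$ when $q(x)<\theta_\infty$, and $\psi(x)=0$ when $q(x)>\theta_\infty$. Let $\phi=\max\{\psi,\ind_A\}$. By \eqref{eqDKW}, \eqref{eqEnv} and \eqref{eqCount}, $\langle h,\phi\rangle=\lim M_r(\theta')/m=\rho'$. Any $\phi_1$ that is feasible for $v(\rho')$ satisfies
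\[
\langle h_0,\phi_1-\phi\rangle=\sum_{x:h(x)>0}\{q(x)-\theta_\infty\}\,h(x)\,\{\phi_1(x)-\phi(x)\}\ge0,
\]
so $\langle h_0,\phi\rangle=v(\rho')$. With $\omega=1$, we have $\Phi'\to\langle h_0,\ind_A\rangle/\rho'$. By \eqref{eqEnv} and \eqref{eqPrefix}, $\Phi''\to\sum_{x\notin A}h_0(x)\psi(x)/\rho'$. The sum of the two limits is $v(\rho')/\rho'$, which is less than $\alpha$ by \eqref{eqStrict}.

\textbf{Case 2}: $\rho'=0$. Then $\rho_0=0$, $\Phi'\to0$ and $q_*<\alpha$. Choose a cell $x_0$ with $h(x_0)>0$ and a number $a$ with $q(x_0)<a<\alpha$. For large $m$ every hypothesis in $x_0$ has score below $a$, whereas $M_r(\theta')=o(m)$. So eventually $\theta'<a$. A cell with $n_x>0$ then has $\hat q_g(s)<a<1$, which means that its class is eligible and $\hat\pi_g+\eta\le a\beta_g(s)$. Summing \eqref{eqPrefix} over these cells, of which there are at most $\eta^{-2}$, gives
\[
k\Phi''\le\sum_{x=(g,s)}f_g(s)\sum_{i\le n_x,\,G_i=g}U_i\le aM_r(\theta')+\tilde O(m^{1/2}).
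\]
By \eqref{eqCount} and $k\ge m^{7/8}$, $\limsup\Phi''\le a<\alpha$. This completes the proof of part 1.

\paragraph{Step 4: the benchmark cannot be exceeded.}
We have $\Prb(i\in I_0\mid X_i=x)\le q(x)$. By independently relabelling some false nulls as true, we can therefore construct a set $\bar I_0\supseteq I_0$ such that the pairs $(X_i,\ind_{\{i\in\bar I_0\}})$ are independent and $\Prb(X_i=x,\ i\in\bar I_0)=h_0(x)$. Given the classes and $\bar I_0$, assumptions A0) and A1) hold with $\bar I_0$ as the set of true nulls. Hence $Q=|\cD\cap\bar I_0|/\max\{|\cD|,1\}$ satisfies $\E(Q)\le\alpha$.

Let $\cD^+=\cD\cup\{i:P_i\le t_0\}$. Let $\phi_m(x)$ be the fraction of the hypotheses in cell $x$ that belong to $\cD^+$, with $\phi_m(x)=1$ for an empty cell, and put $\rho_m=\langle h,\phi_m\rangle$. Then $\ind_A\le\phi_m\le1$. Given the data and any randomization used by $\cD$, the events $\{i\in\bar I_0\}$ are independent with probabilities $q(X_i)$. Chebyshev's inequality and the $\ell^1$ convergence of the cell frequencies give
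\begin{equation}\label{eqConv}
\frac{|\cD^+|}m=\rho_m+o_P(1),\qquad \frac{|\cD^+\cap\bar I_0|}m=\langle h_0,\phi_m\rangle+o_P(1)\ge v(\rho_m)-o_P(1).
\end{equation}
If $\cD\supseteq\cB$, then $|\cD^+\setminus\cD|=o_P(m)$ by \eqref{eqEnv} and the continuity of $H$ at $t_0$. If $\cD$ uses a common threshold, then either $\cD^+=\cD$, or $\cD^+=\{i:P_i\le t_0\}$ and $\rho_m=\rho_0+o_P(1)$.

Let $\mathcal E_m=\{\rho_m\ge\rho^*+\epsilon/2\}$, which is empty if $\rho^*+\epsilon/2>1$. Otherwise, by continuity, there is $\gamma>0$ with $v(\rho)\ge(\alpha+\gamma)\rho$ on $[\rho^*+\epsilon/2,1]$. For both kinds of $\cD$ we get $Q\ge(\alpha+\gamma)\ind_{\mathcal E_m}-o_P(1)$, and so
\[
\limsup\Prb(\mathcal E_m)\le\alpha/(\alpha+\gamma)<1.
\]
Outside $\mathcal E_m$, we have $|\cD|/m\le\rho^*+\epsilon/2+o_P(1)$. If $\rho^*<1$ and $\pi_g=\bar\pi_g$ for all $g$, then $\bar I_0=I_0$, and outside $\mathcal E_m$ Step 1 gives
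\[
|\cD\cap I_1|/m\le\rho_m-v(\rho_m)+o_P(1)\le(1-\alpha)\rho^*+\epsilon/2+o_P(1).
\]
This proves part 2.

\paragraph{Step 5: the limit of the extended procedure.}
Let $0<\rho^*<1$. By Theorem~\ref{thmFDR}, Step 4 applies to $\cD=\cR$. Part 1 gives $\rho_m\ge\rho^*-o_P(1)$, so \eqref{eqConv} yields
\[
Q\ge v(\rho_m)/\rho_m-o_P(1)\ge\alpha-o_P(1).
\]
Since $0\le Q\le1$ and $\E(Q)\le\alpha$, it follows that $Q\to\alpha$ in probability. Then $\Prb(\mathcal E_m)\to0$ for each $\epsilon>0$, and $|\cR|/m\to\rho^*$ in probability. The FDP of $\cR$ is at most $Q$, with equality when $\pi_g=\bar\pi_g$ for all $g$. This proves part 3. \qed

\section{Two counterexamples}\label{appFail}

In both examples the p-values are independent and $F_i(s)=s$ on $S_i$.

\paragraph{Proof of part 1 of Proposition~\ref{propFail}.}
Let $m=3$, let all nulls be true, and let each support be $\{\alpha/3,\alpha/2,2\alpha/3,\alpha,1/2,1\}$. The three BH critical values belong to the support. So the BH procedure makes a rejection with the same probability as for independent uniform p-values, which is exactly $\alpha$ \citep{Simes}. The truncated adaptive procedure makes a rejection whenever the BH procedure does. At $(\alpha/2,1/2,1/2)$, which has positive probability, the BH procedure rejects nothing. There $\hat\pi_0=2/3$, and the adaptive procedure rejects the first hypothesis. Since every rejection is false, any procedure containing the truncated one has FDR above $\alpha$. \qed

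\paragraph{Proof of part 2 of Proposition~\ref{propFail}.}
With $p_{(1)}\le\cdots\le p_{(m)}$, the BHH procedure at level $\alpha'$ rejects the $k$ smallest p-values for the largest $k$ such that $D_k=k^{-1}\sum_jF_j(p_{(k)})\le\alpha'$. Fix $\lambda\in(0,1/2)$ and $a$ with $\max\{\alpha,\lambda\}<a<1/2$. Let $m_0=\lceil\alpha m/a\rceil$ true nulls have support $\{\lambda/m_0,1\}$. Let the $m_1=m-m_0$ false nulls have support $\{1/2,1\}$, and let their p-values equal $1/2$ almost surely.

The number $V$ of p-values equal to $\lambda/m_0$ converges in distribution to a Poisson variable with mean $\lambda$. We have $m\hat\pi_0=2+(m_0-V)/(1-\lambda/m_0)$. So $\hat\pi_0\to\alpha/a<1$ and $\alpha'=\alpha/\hat\pi_0\to a$ in probability, with or without truncation. If $V\ge1$, then $D_V=\lambda/V\le\lambda<a$. For $k>V$ we have $D_k\ge m_1/\{2(V+m_1)\}$, which tends to $1/2>a$ in probability. Hence, with probability tending to one, exactly these $V$ true nulls are rejected.

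The formulation in Appendix B of \cite{CDH} also compares $\alpha'$ with $p_{(m)}$ and with BH-adjusted p-values of rank above $k$. For $k>V$ these are at least $1/2$, so it gives the same rejections. The FDR therefore tends to $1-e^{-\lambda}$, and we let $\lambda\uparrow1/2$. \qed

\end{document}
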